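\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\def\ve{\varepsilon}
\def\mb{\mathbf}
\def\mc{\mathcal}

\begin{document}
\title{\Large \bf Memoryless Anytime-Feasible Dynamics for Approximate Resource Allocation in Linear Time Over Bounded-Degree Trees with Intermittent Quantized Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
This paper shows that a static nonlinearity can lower the time needed for anytime-feasible resource allocation, at a prescribed accuracy, from quadratic to linear in the number $n$ of agents. The agents use a known rooted spanning tree of maximum degree $\Delta$, each link of which works at least once in every window of $B$ steps. Their only state is their allocation. For smooth strongly convex costs with condition number $\kappa$, and a resolution $\ve$ chosen in advance, a time-invariant Lipschitz rule shrinks the spread of the marginal costs by the factor $\ve$ and stops within $O(B\Delta\kappa n/\ve)$ steps. The same bound holds with quantized messages. With a clock and bounds on the problem parameters, convergence is exact, takes $O(B\Delta\kappa n\log(1/\ve))$ steps, and uses eight-bit messages. A variant handles nonsmooth Lipschitz convex costs and never violates box constraints. Finally, for averaging in a box on the line, with $1/n\le\ve\le1/4$ and $B$ sufficiently large, the order $Bn/\ve$ is optimal among all continuous memoryless pairwise rules that stay $\ve$-accurate under link failures.
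\end{abstract}

\section{Introduction} \label{sec_intro}
Economic dispatch, load balancing and many other network tasks ask $n$ agents to share a fixed resource at least cost:
\begin{equation} \label{eq_dra}
\min_{\mb{x}}~F(\mb{x})=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n x_i=K .
\end{equation}
If the allocation is in use while it is being optimized, the constraint must hold at every step. The standard way to get this \textit{anytime feasibility} is to move resource along each link from the higher marginal cost to the lower one \cite{ho,xiao,cherukuri}. Such $1$st-order dynamics keep no auxiliary variables and tolerate link failures, but they are diffusive. The bound of \cite{doan} for switching networks is quadratic in $n$, and that paper leaves faster convergence and local constraints as open problems. Every differentiable memoryless rule that averages exactly on a line needs $\Omega(n^2)$ steps \cite{ot}. Momentum \cite{olsh_lin} and lifting \cite{dhn} give linear time by adding state variables on a fixed graph. The bounds for quantized averaging in \cite{nedic,olsh_ter} are at least quadratic.

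Doostmohammadian \textit{et al.} \cite{source} proposed to gain speed from a static nonlinearity, while keeping the dynamics $1$st-order, anytime feasible, quantized and tolerant of switching. Their comparison with linear dynamics is in continuous time, where a larger gain is always faster, so it does not give a smaller number of communication rounds. Also, any state whose marginal costs share one quantization cell is an equilibrium of their dynamics. Its accuracy is therefore limited by the cell width, although \cite[Theorem~1]{source} states that the optimum is the only equilibrium. This leaves a basic question. \textit{If an error of one cell is accepted, how fast can memoryless anytime-feasible dynamics be?}

\textbf{Contributions:} We show that accepting this error removes the quadratic barrier, provided the quantizers of neighboring agents are offset in a particular way. All upper bounds use a known rooted spanning tree of maximum degree $\Delta$ whose links may fail (Assumption~\ref{ass_tree}). (i) For smooth strongly convex costs, a time-invariant memoryless rule reaches a preset relative accuracy $\ve$ in $O(B\Delta\kappa n/\ve)$ steps. It has a Lipschitz form and a quantized form (Theorem~\ref{thm_main}). (ii) Halving the cell on a fixed timetable, set from bounds on the problem parameters, gives exact convergence in $O(B\Delta\kappa n\log(1/\ve))$ steps with eight-bit messages (Theorem~\ref{thm_exact}). (iii) For nonsmooth Lipschitz convex costs with hard box constraints of comparable widths, the time is $O(B\Delta n/\ve^2)$ (Theorem~\ref{thm_box}). (iv) For averaging in a box on the line and $1/n\le\ve\le1/4$, every continuous memoryless pairwise rule that is $\ve$-accurate under link failures needs $\Omega(Bn/\ve)$ steps once $B$ is large enough (Theorem~\ref{thm_lower}). Thus (i) is optimal in that class.

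The method cuts each agent's range into slots and orders all the slots along a repeated Euler tour of the tree. Approximate optimization then becomes the sorting of a one-dimensional array, which takes linear time.

Several ingredients have precedents. The closest is the odd--even forwarding rule of \cite{dobrev,pattshamir}, where the parity of a buffer's height decides whether a packet passes between equally loaded neighbors. Those works bound buffer sizes for traffic bound for a sink. Opposite lanes of traffic appear in lifted Markov chains \cite{dhn}, with one state variable per lane. Our transfer between slots is the flux of the cell transmission model \cite{daganzo}, the backward path in our analysis is a delay-sequence argument \cite{leighton}, and refining a quantizer over time is standard \cite{brockett}.

\textbf{Paper organization:} Section~\ref{sec_prob} gives the model and the slot structure. The dynamics are defined in Section~\ref{sec_solution} and analyzed in Section~\ref{sec_conv}. Section~\ref{sec_comp} proves the lower bound, and Section~\ref{sec_conclusion} lists what remains open.

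\section{Problem Formulation} \label{sec_prob}
\subsection{Problem Statement}
There are $n\ge2$ agents, and time is discrete. Agent $i$ holds $x_i\in\mathbb{R}$ and knows its convex cost $f_i$. The initial state lies in $\mc{S}_K=\{\mb{x}:\sum_i x_i=K\}$. A rule is \textit{memoryless} if the transfer over an active link is a fixed function of the current allocations at its two ends.

Let $\mc{T}$ be a rooted spanning tree of the network, with degrees $d_i\le\Delta$. Each agent knows its parent and has numbered its children $1,2,\dots$ Let $\mc{N}_i(t)$ be the set of tree neighbors whose link to $i$ is active at time $t$. Links are undirected, and links outside $\mc{T}$ are not used.

\begin{ass} \label{ass_tree}
Every link of $\mc{T}$ is active at least once in each window $\{\ell B,\dots,(\ell+1)B-1\}$, $\ell\ge0$. The schedule is otherwise arbitrary and may depend on the states.
\end{ass}

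\begin{rem}
If the network is itself a tree, Assumption~\ref{ass_tree} is the usual uniform connectivity. In general it is the core connectivity of \cite{olsh_ter} with a known core. It is stronger than the condition of \cite{source,doan}, where the tree may change between windows. When an adversary rewires the network, matching-based load balancing needs $\Omega(n^2)$ steps \cite{dinitz}.
\end{rem}

\begin{ass} \label{ass_conv}
Each $f_i$ is differentiable on $\mathbb{R}$, and $\mu(z-z')\le f_i'(z)-f_i'(z')\le L(z-z')$ for $z\ge z'$, where $\mu>0$. We write $\kappa=L/\mu$.
\end{ass}

Under Assumption~\ref{ass_conv}, let $\psi_i=f_i'(x_i)$ and define the \textit{spread} $S(\mb{x})=\max_i\psi_i-\min_i\psi_i$. At the optimum $\mb{x}^*$ all marginal costs equal some $\psi^*$. For $\mb{x}\in\mc{S}_K$, the value $\psi^*$ lies between the smallest and the largest $\psi_i$, because $\mb{x}$ and $\mb{x}^*$ have the same sum. Strong convexity of $f_i(z)-\psi^*z$ then gives
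\begin{equation} \label{eq_spread}
|x_i-x_i^*|\le\frac{S(\mb{x})}{\mu},\quad F(\mb{x})-F(\mb{x}^*)\le\frac{nS(\mb{x})^2}{2\mu}.
\end{equation}

Table~\ref{tab_literature} places our bounds among earlier ones. Agents with enough memory could simply gather all data at the root. Our subject is what can be done without it.

\begin{table}[t]
\centering
\caption{Time to relative accuracy $\ve$ for bounded $\Delta$ and $\kappa$. References \cite{olsh_lin,olsh_ter} treat averaging. In Theorem~\ref{thm_main}, $\ve$ is preset.}
\scriptsize
\setlength{\tabcolsep}{2.5pt}
\begin{tabular}{|c|c|c|c|c|}
\hline
Ref. & Extra state & Network & Messages & Time\\ \hline
\cite{doan} & none & uniformly conn. & real & $Bn^2\log(1/\ve)$\\ \hline
\cite{olsh_lin} & momentum & fixed & real & $n\log(1/\ve)$\\ \hline
\cite{olsh_ter} & per link, clock & unknown core & ternary & $\mathrm{poly}(B,n,1/\ve)$\\ \hline
Thm.~\ref{thm_main} & none & known tree & quantized & $Bn/\ve$\\ \hline
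Thm.~\ref{thm_exact} & clock & known tree & 8 bits & $Bn\log(1/\ve)$\\ \hline
\end{tabular}
\label{tab_literature}
\end{table}

\subsection{Preliminary Definitions and Lemmas}
\begin{defn}[Tour] \label{def_tour}
Let $N=2(n-1)$. Let $v(0),\dots,v(N)$ be the depth-first walk around $\mc{T}$ that starts and ends at the root and takes children in order. Extend $v$ to $\mathbb{Z}$ with period $N$. For $s=kN+\sigma$ with $0\le\sigma<N$, the \textit{rank} of $s$ is
$$\nu(s)=k\,d_{v(s)}+\#\{0\le\sigma'<\sigma: v(\sigma')=v(\sigma)\}.$$
For neighbors $i,j$, let $C_{ij}=\{s: v(s)=i,~v(s-1)=j\}$.
\end{defn}

Agent $i$ is visited $d_i$ times per period, so $\nu$ maps $v^{-1}(i)$ increasingly onto $\mathbb{Z}$. Each link is crossed once in each direction per period, so the sets $C_{ij}$ are exactly the residue classes modulo $N$.

\begin{defn}[Slots] \label{def_slots}
A \textit{grid} is a family of strictly increasing maps $\phi_i:\frac{1}{d_i}\mathbb{Z}\to\mathbb{R}$, each unbounded above and below. \textit{Slot} $s$ belongs to agent $i=v(s)$ and is the interval
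$$I_s=\Big[\phi_i\Big(\frac{\nu(s)}{d_i}\Big),\ \phi_i\Big(\frac{\nu(s)+1}{d_i}\Big)\Big].$$
Its \textit{capacity} $c_s$ is its length. Its \textit{content} $y_s$ is the length of $I_s\cap(-\infty,x_i]$, and its \textit{room} is $h_s=c_s-y_s$. For integers $k<k'$, let $\mc{C}(k,k')=\prod_i[\phi_i(k),\phi_i(k')]$. A box $\mc{C}(k,k+1)$ is a \textit{cell}.
\end{defn}

The slots of one agent tile the real line and fill from the bottom. Their contents are functions of $x_i$, so they are not additional states. Consecutive slots belong to neighboring agents.

\begin{defn}[Cuts]
\textit{Cut} $s$ separates slot $s$ from slot $s-1$. Its \textit{link} is $\{v(s),v(s-1)\}$. Define
$$U_s=\sum_{s'\ge s}y_{s'},\qquad H_s=\sum_{s'<s}h_{s'},\qquad V_s=U_s+H_s,$$
and $o_s=\min\{y_s,h_{s-1}\}$. The cut is \textit{open} if $U_s>0$ and $H_s>0$.
\end{defn}

These sums have finitely many nonzero terms, and only finitely many $o_s$ are nonzero. Clearly,
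\begin{equation} \label{eq_shift}
U_{s+1}=U_s-y_s,\qquad H_{s+1}=H_s+h_s .
\end{equation}
Let $r_i^s$ be the lower endpoint of the first slot $s'\ge s$ that belongs to $i$. With $[u]^+=\max\{u,0\}$,
\begin{equation} \label{eq_UH}
U_s=\sum_i[x_i-r_i^s]^+,\qquad H_s=\sum_i[r_i^s-x_i]^+ .
\end{equation}

\begin{lem} \label{lem_box}
A state lies in $\mc{C}(k,k')$ if and only if $H_{kN}=U_{k'N}=0$. In that case every open cut satisfies $kN<s<k'N$ and $0<V_s\le\sum_i(\phi_i(k')-\phi_i(k))$.
\end{lem}
\begin{proof}
Since $r_i^{kN}=\phi_i(k)$, the first claim follows from \eqref{eq_UH}. By \eqref{eq_shift}, $H_s=0$ for $s\le kN$ and $U_s=0$ for $s\ge k'N$. Only the slots $kN,\dots,k'N-1$ contribute to $V_s$ for the remaining $s$, each by at most its capacity. These capacities add up to the stated bound.
\end{proof}

\begin{lem} \label{lem_move}
Let $0\le m_s\le o_s$ for all $s$, and let
$$x_i^+=x_i+\sum_{s:\,v(s)=i}(m_{s+1}-m_s).$$
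Then $\mb{x}^+$ has the same sum as $\mb{x}$, and for every $s$,
$$U_s(\mb{x}^+)\le U_s(\mb{x})-m_s,\qquad H_s(\mb{x}^+)\le H_s(\mb{x})-m_s .$$
\end{lem}
\begin{proof}
The sum is preserved by telescoping. Put $\tilde y_s=y_s-m_s+m_{s+1}$. Since $m_s\le y_s$ and $m_{s+1}\le h_s$, we have $0\le\tilde y_s\le c_s$. With both sums taken over the slots of agent $i$,
$$x_i^+-r_i^s=\sum_{s'\ge s}\tilde y_{s'}-\sum_{s'<s}(c_{s'}-\tilde y_{s'}).$$
Both sums are nonnegative, so $[x_i^+-r_i^s]^+$ is at most the first one. Adding over $i$ gives $U_s(\mb{x}^+)\le\sum_{s'\ge s}\tilde y_{s'}=U_s(\mb{x})-m_s$. By \eqref{eq_UH}, $U_s-H_s$ depends on the state only through its sum. This gives the bound on $H_s$.
\end{proof}

\section{The Proposed Solution} \label{sec_solution}
In linear dynamics, the flow on a link is proportional to the difference of marginal costs across it. On a long line this difference can be a fraction $1/n$ of the spread, which causes the quadratic time. We instead let resource fall from each slot into the one below it:
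\begin{equation} \label{eq_dyn}
x_i(t+1)=x_i(t)-\sum_{j\in\mc{N}_i(t)}(J_{ij}-J_{ji}),
\end{equation}
\begin{equation} \label{eq_flux}
J_{ij}=\min\Big\{\delta,\ \max_{s\in C_{ij}}\min\{y_s,h_{s-1}\}\Big\},
\end{equation}
where $\delta>0$ limits the transfer per step.

The transfer $J_{ij}$ is a fixed piecewise linear function of $(x_i,x_j)$, and it is $1$-Lipschitz in the maximum norm. An agent has at most one partly filled slot. Hence, if capacities are at least $\delta$, it need only report the rank, content and room of its current slot.

No agent needs the whole tour. As $s$ runs through $C_{ij}$, the pair $(\nu(s),\nu(s-1))$ runs through $(kd_i+\alpha_{ij},\,kd_j+\beta_{ij})$, $k\in\mathbb{Z}$. If $j$ is the $m$th child of $i$, Definition~\ref{def_tour} gives
\begin{equation} \label{eq_offsets}
(\alpha_{ij},\beta_{ij})=(m,d_j-1),\quad(\alpha_{ji},\beta_{ji})=(0,m-1).
\end{equation}

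\begin{rem}
Take a line rooted at one end, with $\phi_i(\theta)=2\theta$ and $\delta=1$. Suppose two interior neighbors hold the same value $z$. Their link then carries the distance from $z$ to the nearest integer. The flow is toward the root if $\lfloor z\rfloor$ is even, and away from it otherwise. So a long stretch of agents can carry a large flow in either direction with no gradient along it.
\end{rem}

\begin{lem} \label{lem_feasible}
Under \eqref{eq_dyn}--\eqref{eq_flux} and any schedule, $\mc{S}_K$ and every box $\mc{C}(k,k')$ are invariant, and all $U_s$ and $H_s$ are nonincreasing in time. If the link of cut $s$ is active at time $t$, then $U_s$ and $H_s$ each fall by at least $\min\{\delta,o_s(t)\}$ in that step.
\end{lem}
\begin{proof}
Fix a cut $s$. For each active ordered pair $(i,j)$, choose $s'\in C_{ij}$ attaining the maximum in \eqref{eq_flux} and put $m_{s'}=J_{ij}$. Set all other $m$'s to zero. If $s$ lies in an active class $C_{ij}$ and $s\ne s'$, shift the amount $\min\{\delta,o_s\}\le J_{ij}$ from $m_{s'}$ to $m_s$. The update in Lemma~\ref{lem_move} is now exactly \eqref{eq_dyn}, and $m_s=\min\{\delta,o_s\}$ if the link of $s$ is active. The claims follow from Lemmas~\ref{lem_box} and~\ref{lem_move}.
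\end{proof}

Under Assumption~\ref{ass_conv} we fix a resolution $\eta>0$ and use
\begin{equation} \label{eq_grid}
\phi_i(\theta)=(f_i')^{-1}(\eta\theta),\qquad\delta=\frac{\eta}{L\Delta}.
\end{equation}
Every capacity is then at least $\delta$, and $S\le\eta$ on every cell.

For quantized links, agent $i$ broadcasts two integers,
$$a_i=\Big\lfloor\frac{d_i}{\eta}f_i'\Big(x_i-\frac{\delta}{2}\Big)\Big\rfloor,\qquad b_i=\Big\lfloor\frac{d_i}{\eta}f_i'\Big(x_i+\frac{\delta}{2}\Big)\Big\rfloor .$$
They are the quantized prices of the last block of size $\delta$ that it holds and of the next block that it could take. The transfer in \eqref{eq_dyn} is
\begin{equation} \label{eq_quant}
J_{ij}=\begin{cases}\delta&\text{if }\Big\lfloor\dfrac{a_i-\alpha_{ij}}{d_i}\Big\rfloor\ge\Big\lceil\dfrac{b_j-\beta_{ij}}{d_j}\Big\rceil,\\[2mm] 0&\text{otherwise.}\end{cases}
\end{equation}
Neither form of the rule uses $n$, $B$ or $\mu$.

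\begin{lem} \label{lem_quant}
Let Assumption~\ref{ass_conv} and \eqref{eq_grid} hold. Every trajectory of \eqref{eq_dyn}, \eqref{eq_quant} is also a trajectory of \eqref{eq_dyn}--\eqref{eq_flux} for a grid $\hat\phi$ that depends on $\mb{x}(0)$ but not on the schedule. Its capacities are at least $\delta$, and $|\hat\phi_i-\phi_i|\le\delta/2$. Every box $\mc{C}(k,k')$ that contains $\mb{x}(0)$ still does so when $\phi$ is replaced by $\hat\phi$.
\end{lem}
\begin{proof}
The lattice $x_i(0)+\delta\mathbb{Z}$ cuts the real line into blocks. Give the block with midpoint $z$ the rank $\lfloor d_if_i'(z)/\eta\rfloor$. Since $d_iL\delta/\eta\le1$, the rank grows by $0$ or $1$ from each block to the next, and it is unbounded in both directions. So each rank is taken by a nonempty finite run of blocks. Let that run be agent $i$'s slot of that rank. This defines $\hat\phi_i$.

The midpoints $\hat\phi_i(\theta)\pm\delta/2$ lie on either side of $\phi_i(\theta)$, so $|\hat\phi_i-\phi_i|\le\delta/2$. The claim about boxes follows because $\hat\phi_i(\theta)$ and $x_i(0)$ are both lattice points.

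While each $x_i$ is on its lattice, all contents and rooms are multiples of $\delta$. A slot $s$ of agent $i$ then has $y_s>0$ exactly when $\nu(s)\le a_i$, and $h_s>0$ exactly when $\nu(s)\ge b_i$. Thus \eqref{eq_flux} equals $\delta$ if some integer $k$ has $kd_i+\alpha_{ij}\le a_i$ and $kd_j+\beta_{ij}\ge b_j$, and equals $0$ otherwise. This is \eqref{eq_quant}, and the states stay on their lattices.
\end{proof}

\section{Convergence Analysis} \label{sec_conv}
We first describe the states at which the dynamics stop, and then bound the time needed to reach one. Theorems~\ref{thm_eq} and~\ref{thm_conv} hold for any grid and do not involve the costs.

\begin{theorem} \label{thm_eq}
A state in $\mc{C}(k_0,k_1)$ with no open cut is an equilibrium of \eqref{eq_dyn}--\eqref{eq_flux} for every set of active links. It lies in a cell $\mc{C}(k,k+1)$ with $k_0\le k<k_1$.
\end{theorem}
\begin{proof}
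We have $o_s\le\min\{U_s,H_s\}=0$ for all $s$, so all transfers vanish. Let $k$ be the largest integer in $[k_0,k_1)$ with $H_{kN}=0$. If $k+1=k_1$, then $U_{(k+1)N}=0$ by Lemma~\ref{lem_box}. Otherwise $H_{(k+1)N}>0$, and $U_{(k+1)N}=0$ because that cut is not open. Lemma~\ref{lem_box} completes the proof.
\end{proof}

The next lemma is the main step. It traces an open cut backward in time, and gains $\delta$ whenever the link of the current cut is active.

\begin{lem} \label{lem_back}
Let $\mb{x}(0)\in\mc{C}(k_0,k_1)$, and let $c_s\ge\delta$ for $k_0N\le s<k_1N$. If cut $s$ is open at time $t+1$, then it is open at time $t$, and $V_s(t)\ge V_s(t+1)$. If its link is also active at time $t$, then some cut $s'\in\{s-1,s,s+1\}$ is open at time $t$ and satisfies
$$V_{s'}(t)\ge V_s(t+1)+\delta .$$
\end{lem}
\begin{proof}
The first claim is contained in Lemma~\ref{lem_feasible}. For the second, quantities without a time argument refer to time $t$. Lemma~\ref{lem_box} gives $c_s,c_{s-1}\ge\delta$. Let $m=\min\{\delta,y_s,h_{s-1}\}$. By Lemma~\ref{lem_feasible},
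$$U_s-m>0,\qquad H_s-m>0,\qquad V_s-2m\ge V_s(t+1).$$

If $m=\delta$, take $s'=s$.

If $m=y_s$, take $s'=s+1$. By \eqref{eq_shift}, $U_{s+1}=U_s-m>0$ and $H_{s+1}\ge H_s>0$, so this cut is open. Moreover, $V_{s+1}=V_s-2m+c_s$.

If $m=h_{s-1}$, take $s'=s-1$. Then $H_{s-1}=H_s-m>0$ and $U_{s-1}\ge U_s>0$, so this cut is open. Moreover, $V_{s-1}=V_s-2m+c_{s-1}$.
\end{proof}

\begin{theorem} \label{thm_conv}
Run \eqref{eq_dyn}--\eqref{eq_flux} from $\mb{x}(0)\in\mc{C}(k_0,k_1)$, with $c_s\ge\delta$ for $k_0N\le s<k_1N$. Put
$$M=\Big\lceil\frac1\delta\sum_{i=1}^n\big(\phi_i(k_1)-\phi_i(k_0)\big)\Big\rceil .$$

(a) Under Assumption~\ref{ass_tree}, the state is constant from time $BM$ on and lies in a single cell.

(b) Suppose instead that the sets of active links are independent over time, and that each link of $\mc{T}$ is active with probability at least $p$ at each step. Then the same conclusion holds from time $T$ on with probability at least $1-e^{3M-pT/2}$.
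\end{theorem}
\begin{proof}
Suppose that a cut $s_T$ is open at time $T$. Lemma~\ref{lem_back} yields cuts $s_{T-1},\dots,s_0$, with $s_t$ open at time $t$. Call step $t$ \textit{useful} if the link of $s_{t+1}$ is active at time $t$. In a useful step $|s_t-s_{t+1}|\le1$, and in any other step $s_t=s_{t+1}$. If $Z$ steps are useful, Lemmas~\ref{lem_box} and~\ref{lem_back} give
$$M\delta\ge V_{s_0}(0)\ge V_{s_T}(T)+Z\delta>Z\delta .$$
Hence $Z<M$.

(a) In a window with no useful step, the cut would not move and its link would never be active. This contradicts Assumption~\ref{ass_tree}. For $T=BM$ we would get $Z\ge M$, so no cut is open at that time. Theorem~\ref{thm_eq} applies.

(b) At most $M$ slots lie between cuts $k_0N$ and $k_1N$, so there are at most $M$ choices of $s_T$. Fix one, together with a word in $\{-1,0,1\}^M$ padded with zeros. They define a backward walk that moves by the next letter at each useful step. Its position $s_{t+1}$ depends only on the links at times after $t$. So each step is useful with conditional probability at least $p$, and $\mathbb{E}\,2^{-Z}\le(1-p/2)^T$. Thus $Z<M$ has probability at most $2^Me^{-pT/2}$ for this walk. By the union bound, some cut is open at time $T$ with probability at most $M6^Me^{-pT/2}\le e^{3M-pT/2}$.
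\end{proof}

\begin{theorem} \label{thm_main}
Let Assumptions~\ref{ass_tree} and~\ref{ass_conv} hold, and let $\mb{x}(0)\in\mc{S}_K$ have spread at most $R$. Run \eqref{eq_dyn} with the parameters \eqref{eq_grid} and either the Lipschitz transfers \eqref{eq_flux} or the quantized transfers \eqref{eq_quant}. Then $\mb{x}(t)\in\mc{S}_K$ for all $t$. From time
$$B\,\big\lceil\Delta\kappa n\,(R/\eta+3)\big\rceil$$
on, the state is constant and its spread is at most $2\eta$.
\end{theorem}
\begin{proof}
Feasibility follows from Lemmas~\ref{lem_feasible} and~\ref{lem_quant}. Take $k_0=\lfloor\min_i\psi_i(0)/\eta\rfloor$ and $k_1=\lfloor\max_i\psi_i(0)/\eta\rfloor+1$. Then $\mb{x}(0)\in\mc{C}(k_0,k_1)$ and $k_1-k_0\le\lceil R/\eta\rceil+1$. Strong convexity gives $\phi_i(k_1)-\phi_i(k_0)\le(R+2\eta)/\mu$. Passing to $\hat\phi$ adds at most $\delta$ for each agent. So in both cases
$$M\le\lceil\Delta\kappa n(R/\eta+2)+n\rceil,$$
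and Theorem~\ref{thm_conv}(a) gives the time bound. Passing to $\hat\phi$ changes the marginal cost at each grid point by at most $L\delta/2\le\eta/2$. Hence the spread on a cell of either grid is at most $2\eta$.
\end{proof}

With $\eta=\ve R/2$ and $\ve\le1$, the time is $O(B\Delta\kappa n/\ve)$, and \eqref{eq_spread} bounds the errors in allocation and cost. Under the random failures of Theorem~\ref{thm_conv}(b), $B$ is replaced by $8/p$, with exponentially small failure probability. A clock removes the residual error.

\begin{theorem} \label{thm_exact}
In the setting of Theorem~\ref{thm_main}, suppose that the agents share a clock and know $R$ and an integer multiple $T_0$ of $B$ with $T_0\ge B\lceil7\Delta\kappa n\rceil$. Run \eqref{eq_dyn}, \eqref{eq_quant} with $\eta=\frac R4\,2^{-\lfloor t/T_0\rfloor}$ and $\delta=\eta/(L\Delta)$. Then, for all $t$, we have $\mb{x}(t)\in\mc{S}_K$ and
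$$S(\mb{x}(t))\le\tfrac32R\,2^{-\lfloor t/T_0\rfloor}.$$
Eight bits per step in each direction of each active link suffice.
\end{theorem}
\begin{proof}
Suppose that an epoch of length $T_0$ starts with spread at most $4\eta$, as the first one does. By Theorem~\ref{thm_main} it ends with spread at most $2\eta$, which is four times the next value of $\eta$. So every epoch starts in this way. In each epoch $k_1-k_0\le5$, and the state stays in the box $\mc{C}(k_0,k_1)$ of that epoch's grid $\hat\phi$. Its spread is therefore at most $6\eta$.

In this box, $k_0d_i-1\le a_i\le k_1d_i-1$ and $k_0d_j\le b_j\le k_1d_j$. By \eqref{eq_offsets}, $0\le\alpha_{ij}\le d_i$ and $0\le\beta_{ij}<d_j$. So the floor in \eqref{eq_quant} lies in $[k_0-2,k_1-1]$ and the ceiling lies in $[k_0,k_1]$. Their difference lies in $[-7,4]$, and is determined by their residues modulo $16$. On each link, an agent sends one such residue for each direction of transfer.
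\end{proof}

Box constraints are handled in \cite{source} by penalties, which allow violations. Here they can be built into the grid, and Assumption~\ref{ass_conv} can be dropped.

\begin{theorem} \label{thm_box}
Let Assumption~\ref{ass_tree} hold. Add to \eqref{eq_dra} the constraints $\underline m_i\le x_i\le\overline m_i$, with widths $w_i=\overline m_i-\underline m_i>0$ and $W=\sum_iw_i$. Let each $f_i$ be convex and $\Gamma$-Lipschitz on its interval, with $\Gamma>0$. For every integer $Q\ge1$, there are a grid and a $\delta$ such that \eqref{eq_dyn}--\eqref{eq_flux}, started at any feasible point, satisfies all constraints at all times, and
$$F(\mb{x}(t))-F(\mb{x}^*)\le\frac{3\Gamma W}{Q}\quad\text{for }t\ge B\Big\lceil Q^2W\max_i\frac{d_i}{w_i}\Big\rceil .$$
Agent $i$ computes its grid from $\Gamma$, $Q$ and its own data. For equal widths the time is at most $B\Delta nQ^2$.
\end{theorem}
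\begin{proof}
For $\theta\in[0,Q]$, let $\pi(\theta)=\Gamma(2\theta/Q-1)$. Let $D_i(\theta)$ minimize $f_i(z)-\pi(\theta)z$ over agent $i$'s interval. By the Lipschitz bound we may take $D_i(0)=\underline m_i$ and $D_i(Q)=\overline m_i$. Since $\pi$ is strictly increasing, $D_i$ is nondecreasing. On the grid points of $[0,Q]$ put
$$\phi_i(\theta)=\Big(1-\frac1Q\Big)D_i(\theta)+\frac1Q\Big(\underline m_i+\frac{w_i\theta}{Q}\Big),$$
and extend this to a grid in any way. Then $\mc{C}(0,Q)$ is the constraint box, which is invariant by Lemma~\ref{lem_feasible}. The slots inside it have capacity at least $\delta:=\min_iw_i/(d_iQ^2)$. By Theorems~\ref{thm_eq} and~\ref{thm_conv}, from the stated time on $\mb{x}\in\mc{C}(k,k+1)$ for some $0\le k<Q$.

Let $g_i(z)$ be $f_i(z)-\pi(k+\frac12)z$ minus its minimum over the interval. It is convex and $2\Gamma$-Lipschitz, so $0\le g_i\le2\Gamma w_i$. For $\theta\in\{k,k+1\}$ we have $|\pi(\theta)-\pi(k+\frac12)|=\Gamma/Q$. Optimality of $D_i(\theta)$ then gives $g_i(D_i(\theta))\le\Gamma w_i/Q$. By convexity, $g_i\le3\Gamma w_i/Q$ at $\phi_i(k)$ and $\phi_i(k+1)$, and hence at $x_i$. Since $\mb{x}$ and $\mb{x}^*$ have the same sum,
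$$F(\mb{x})-F(\mb{x}^*)=\sum_i\big(g_i(x_i)-g_i(x_i^*)\big)\le\frac{3\Gamma W}{Q}.$$
\end{proof}

\section{Comparison with Other Memoryless Dynamics} \label{sec_comp}
In this section $\mc{T}$ is the line $1,\dots,n$, link $e$ joins agents $e$ and $e+1$, and $f_i(z)=z^2/2$. Thus $S(\mb{x})=\max_ix_i-\min_ix_i$. Take $\phi_i(\theta)=\theta/Q$ and $\delta=1/(2Q)$, with $Q=\lceil1/\ve\rceil$. By Lemma~\ref{lem_feasible} and Theorem~\ref{thm_conv}, our Lipschitz rule keeps the state in $[0,1]^n$ and stops with $S\le\ve$ within
\begin{equation} \label{eq_upper}
2Bn\lceil1/\ve\rceil
\end{equation}
steps, for every $B$.

Both lower bounds start from $x_i(0)=1-(2i-1)/(2n)$, whose mean is $1/2$. They use the partial sums $u_e=\sum_{i\le e}(x_i-\frac12)$, for $0\le e\le n$. Since $u_e=\frac1n\sum_{i\le e<j}(x_i-x_j)$,
\begin{equation} \label{eq_u}
u_e(0)=\frac{e(n-e)}{2n},\qquad u_e\le\frac{e(n-e)}{n}\,S(\mb{x}).
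\end{equation}

\subsection{A Common Quantizer}
Quantization alone does not give the speed-up. Suppose that all links are always active, and that link $e$ carries $\gamma_e(q(x_e)-q(x_{e+1}))$, where $0<\gamma_e\le1$ and $q:\mathbb{R}\to[0,1]$ is arbitrary. By telescoping, $\sum_{e=1}^{n-1}u_e/\gamma_e$ falls by at most $1$ per step. By \eqref{eq_u}, reaching $S\le1/4$ therefore takes at least $\sum_ee(n-e)/(4n)=(n^2-1)/24$ steps, however coarse $q$ is.

\subsection{All Continuous Pairwise Rules}
A \textit{continuous pairwise rule} is a family of continuous functions $J_e:[0,1]^2\to\mathbb{R}$ such that each map
$$\Psi_e(a,b)=(a-J_e(a,b),\ b+J_e(a,b))$$
sends $[0,1]^2$ into itself. When the active links form a matching, each active link $e$ applies $\Psi_e$ to $(x_e,x_{e+1})$. The rule is \textit{$\ve$-accurate} if $\limsup_tS(\mb{x}(t))\le\ve$ for every initial state in $[0,1]^n$ and every schedule of matchings that satisfies Assumption~\ref{ass_tree} for some $B$. No sign, monotonicity or smoothness condition is imposed. The rule in \eqref{eq_upper} belongs to this class.

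\begin{theorem} \label{thm_lower}
Let $1/n\le\ve\le1/4$. For every $\ve$-accurate continuous pairwise rule, there is a $B_0$ with the following property. For each $B\ge B_0$, some schedule of matchings satisfying Assumption~\ref{ass_tree} gives, from the initial state above,
$$S(\mb{x}(\ell B))>\tfrac14\qquad\text{for all integers }0\le\ell<\frac{n}{50\ve}.$$
\end{theorem}
\begin{proof}
\textit{Step 1: every periodic point $(a,b)$ of $\Psi_e$ has $|a-b|\le\ve$.} Invariance of the square gives $J_l(0,z)\le0\le J_l(1,z)$ and $J_l(z,1)\le0\le J_l(z,0)$ for every link $l$ and every $z$. Put $(x_e,x_{e+1})=(a,b)$. Working outward with the intermediate value theorem, choose the other coordinates so that every link other than $e$ has zero transfer. Now activate $e$ alone for one period of $(a,b)$, then each other link alone once, and repeat. The trajectory is periodic, so $\ve$-accuracy gives the claim.

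\textit{Step 2: every orbit of $\Psi_e$ has $|a-b|<2\ve$ at some positive time.} For fixed $a+b$, the map $\Psi_e$ acts on $z=a-b$ as a continuous self-map $g$ of an interval $[-\zeta,\zeta]$. We may assume $\zeta>\ve$. Let $j\ge1$. By Step 1, $g^j(z)-z$ has no zero on $(\ve,\zeta]$, and it is nonpositive at $\zeta$. Hence $g^j(z)<z$ for $z>\ve$. Likewise, $g^j(z)>z$ for $z<-\ve$.

Suppose that some orbit has $|z|\ge2\ve$ at all positive times. Its set $\Omega$ of limit points is nonempty and compact, avoids $(-2\ve,2\ve)$, and satisfies $g(\Omega)\subseteq\Omega$. By symmetry, assume that $\Omega$ has negative points, and let $z_0$ be the largest of them. For every $j\ge1$, the point $g^j(z_0)$ lies in $\Omega$ and exceeds $z_0$, so it is at least $2\ve$. These points therefore decrease to a fixed point of $g$ that is at least $2\ve$. This contradicts Step 1.

\textit{Step 3: the schedule.} For each $j\ge1$, the pairs whose gap is below $2\ve$ after exactly $j$ applications of $\Psi_e$ form a relatively open set. By Step 2 these sets cover $[0,1]^2$. By compactness there is an $m$, common to all links, such that some $j\le m$ always works. Put $B_0=2m$.

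In the first $m$ steps of each window, activate each odd link at least once, and until its gap is below $2\ve$. In the next $m$ steps do the same for the even links. Leave the rest of the window idle. This schedule satisfies Assumption~\ref{ass_tree}.

Activating link $e$ changes only $u_e$, and $x_e-x_{e+1}=2u_e-u_{e-1}-u_{e+1}$. So a phase that treats $e$ ends with
$$u_e\ge\tfrac12(u_{e-1}+u_{e+1})-\ve .$$
Also, $\frac12(u_{e-1}(0)+u_{e+1}(0))=u_e(0)-\frac1{2n}$. By induction, $u_e\ge u_e(0)-j(\ve+\frac1{2n})$ for all $e$ after $j$ phases. Since $\ve\ge1/n$, this gives $u_e(\ell B)\ge u_e(0)-3\ell\ve$.

Take $e=\lfloor n/2\rfloor$. As $n\ge4$, we have $e(n-e)\ge6n^2/25$. If $S(\mb{x}(\ell B))\le1/4$, then \eqref{eq_u} yields $3\ell\ve\ge e(n-e)/(4n)\ge3n/50$. Hence $\ell\ge n/(50\ve)$.
\end{proof}

Together, \eqref{eq_upper} and Theorem~\ref{thm_lower} show that the best worst-case number of windows in this class is $\Theta(n/\ve)$ for $1/n\le\ve\le1/4$. It becomes quadratic only when the required accuracy reaches order $1/n$.

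\section{Conclusion} \label{sec_conclusion}
Offsetting the agents' quantizers along an Euler tour lets memoryless anytime-feasible dynamics reach a prescribed accuracy in time linear in $n$, over a known bounded-degree tree with intermittent links. On the line with link failures, the resulting trade-off between time and accuracy is optimal among continuous pairwise rules, in the sense of Theorem~\ref{thm_lower}.

We have not shown that the factors $\Delta$ and $\kappa$ are necessary, nor the factor $Q^2$ in Theorem~\ref{thm_box}. Our lower bound relies on link failures. It therefore does not settle the question of \cite{ot} on exact continuous rules over a line whose links never fail.

\begin{thebibliography}{99}
\bibitem{source} M. Doostmohammadian, A. Aghasi, M. Pirani, E. Nekouei, U. A. Khan, and T. Charalambous, ``Fast-convergent anytime-feasible dynamics for distributed allocation of resources over switching sparse networks with quantized communication links,'' arXiv:2012.08181.
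\bibitem{ho} Y. C. Ho, L. Servi, and R. Suri, ``A class of center-free resource allocation algorithms,'' \textit{Large Scale Systems}, vol. 1, 1980.
\bibitem{xiao} L. Xiao and S. Boyd, ``Optimal scaling of a gradient method for distributed resource allocation,'' \textit{J. Optim. Theory Appl.}, vol. 129, 2006.
\bibitem{cherukuri} A. Cherukuri and J. Cort\'es, ``Distributed generator coordination for initialization and anytime optimization in economic dispatch,'' \textit{IEEE Trans. Control Netw. Syst.}, vol. 2, 2015.
\bibitem{doan} T. T. Doan and A. Olshevsky, ``Distributed resource allocation on dynamic networks in quadratic time,'' arXiv:1507.07850.
\bibitem{ot} A. Olshevsky and J. N. Tsitsiklis, ``A lower bound for distributed averaging algorithms,'' arXiv:1003.5941.
\bibitem{olsh_lin} A. Olshevsky, ``Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control,'' arXiv:1411.4186.
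\bibitem{dhn} P. Diaconis, S. Holmes, and R. M. Neal, ``Analysis of a nonreversible Markov chain sampler,'' \textit{Ann. Appl. Probab.}, vol. 10, 2000.
\bibitem{nedic} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \textit{IEEE Trans. Autom. Control}, vol. 54, 2009.
\bibitem{olsh_ter} A. Olshevsky, ``Consensus with ternary messages,'' arXiv:1212.5768.
\bibitem{dobrev} S. Dobrev, M. Lafond, L. Narayanan, and J. Opatrny, ``Optimal local buffer management for information gathering with adversarial traffic,'' in \textit{Proc. ACM SPAA}, 2017.
\bibitem{pattshamir} B. Patt-Shamir and W. Rosenbaum, ``The space requirement of local forwarding on acyclic networks,'' in \textit{Proc. ACM PODC}, 2017.
\bibitem{daganzo} C. F. Daganzo, ``The cell transmission model: A dynamic representation of highway traffic consistent with the hydrodynamic theory,'' \textit{Transp. Res. B}, vol. 28, 1994.
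\bibitem{leighton} F. T. Leighton, \textit{Introduction to Parallel Algorithms and Architectures}. Morgan Kaufmann, 1992.
\bibitem{brockett} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \textit{IEEE Trans. Autom. Control}, vol. 45, 2000.
\bibitem{dinitz} M. Dinitz, J. T. Fineman, S. Gilbert, and C. Newport, ``Load balancing with bounded convergence in dynamic networks,'' in \textit{Proc. IEEE INFOCOM}, 2017.
\end{thebibliography}
\end{document}
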